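\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cp}{\mathsf{C}}
\newcommand{\bt}{\mathbf{t}}

\title{A noisy channel coding theorem for swarms of oblivious mobile robots with limited visibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yamauchi and Yamashita proposed to send a symbol across a graph in the shape of a connected swarm of anonymous oblivious robots. They asked what happens when the robots are faulty or have limited visibility. We study both questions for robots that share a compass and travel in a fixed lattice direction. The graph is a strip of the 8-grid with at least two rows, or a Cayley graph of $\Z^d$ ($d\ge2$) with at least two generators in every open half-space.

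In our noisy model, each robot is pushed at random with probability $q<1$ in every synchronous round. The robots then sense and move without error, and must restore connectivity. We prove that the capacity, in bits per robot, equals the Shannon capacity of a single round of pushes. Every smaller rate is achieved by at most $k$ robots over any distance $D$ between $2k$ and $2^{k/c}$, for a constant $c$. The visibility is $O(\log D)$, the delay is $O(D\log D)$, and the error probability is at most $1/D$. No larger rate is achievable with any visibility.

Without noise, constant visibility suffices for every rate below the logarithm of the growth constant of connected shapes. The swarm makes at most $(1+\epsilon)kD+O(k^2)$ moves under any scheduler, and needs $O(D)$ synchronous steps.
\end{abstract}

\section{Introduction}

An oblivious robot forgets everything between two moves, so a swarm of such robots remembers only what is written in its shape. Yamauchi and Yamashita \cite{YY19} turned the question of how much a moving shape can hold into a coding problem. A sender arranges $k$ robots in a connected set of vertices. The robots travel a distance $D$ while staying connected, and a receiver must recover the symbol from the shape that arrives.

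For the 8-grid with two rows they gave two algorithms. One carries $2^{k-14}$ symbols in about $10kD$ moves, and the other carries $2^{\lfloor k/2\rfloor}$ symbols in about $kD$ moves. Their upper bound on the code size is $(1+\sqrt2)^k$. Their robots never fail, see the whole swarm, and move one at a time. They singled out faults as a main direction for further work, and expected Shannon's noisy channel coding theorem to play a role. They also asked about constant visibility and parallel moves.

Shannon's theorem alone does not answer these questions. A codeword here must advance by rewriting itself, and it must stay connected while doing so. With limited visibility, no robot sees all of it. The robots have no clock, and a random push can look exactly like a step of the algorithm. We show that these difficulties cost no rate.

Let $\Cp(q)$ be the Shannon capacity per robot of the channel that takes a connected set and pushes each robot once with probability $q$. Then $\Cp(0)=\log\lambda$, where $\lambda$ is the growth constant of connected sets (lattice animals). We call a graph \emph{mobile} if it is a strip of the 8-grid with at least two rows, or a Cayley graph of $\Z^d$, $d\ge2$, with at least two generators in every open half-space. The 8-grid, the triangular lattice and the face-centred cubic lattice are mobile.

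\medskip
\noindent{\bf Our contributions.~}
Our robots share a compass but do not know their positions. The direction of travel is an arbitrary fixed lattice vector, and $D\ge 2k$.
\begin{enumerate}
\item We prove a noisy channel coding theorem for synchronous robots on every mobile graph and for every $0<q<1$ (Theorems~\ref{T:conv} and~\ref{T:noisy}). The robots are pushed in every round, while their own sensing and moves are exact. Every rate below $\Cp(q)$ is achieved with error probability $\delta$, visibility $O(\log(D/\delta))$ and delay $O(D\log(D/\delta))$, provided that $k$ is at least a constant multiple of $\log(D/\delta)$. No rate above $\Cp(q)$ is achievable.
\item Without noise, every rate below $\log\lambda$ is achieved on every mobile graph by one algorithm with constant visibility (Theorem~\ref{T:clean}). It makes at most $(1+\epsilon)kD+O(k^2)$ moves under any scheduler and takes $O(D)$ synchronous steps. On two rows it approaches $\log(1+\sqrt2)\approx1.27$ bits per robot.
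\item On all other Cayley graphs of $\Z^d$, two or more robots that move one at a time are trapped between two hyperplanes (Observation~\ref{O:trap}). Thus a lattice either traps such swarms, or lets them carry almost all the information in their shape at almost full speed.
\end{enumerate}

\noindent{\bf Related works.~}
The closest work is \cite{YY19}, from which we take the idea of shifting a codeword by a wave. We know of no earlier result on its problem with noise or limited visibility. Locomotion of metamorphic robots was studied with unlimited visibility in \cite{DSY04} and with limited visibility in \cite{CYKY14}. Locomotion of amoebots was studied in \cite{PKS23}. Small groups of oblivious robots use their shape as memory in \cite{DFSV18,DYKY18}. These papers do not concern coding rates.

Recent coding theorems treat legged locomotion over rough terrain \cite{V26} and storage in fixed noisy bits under repair \cite{T26}. G\'acs \cite{G01} constructed reliable cellular automata, whose cells do not move. Our logarithmic visibility is analogous to the logarithmic block length of relays in a line network \cite{NFT07}.

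We use several known ideas. The concatenation of animals goes back to Klarner \cite{K67}. Large balls grow under a half-space condition in threshold growth models \cite{GG93}. Moving holes through a solid body is a technique of modular robotics \cite{DGLCP06}. Our codes are concatenated codes in the sense of Forney \cite{F66}.

\medskip
\noindent{\bf Organization of the paper.~}
Section~\ref{S:pre} gives the model and the negative results. Section~\ref{S:train} constructs the codewords and their motion. Section~\ref{S:alg} presents the two algorithms, and Section~\ref{S:con} lists open problems.

\section{Preliminaries}\label{S:pre}

\subsection{Swarm of oblivious robots with limited visibility}

A \emph{lattice} is the Cayley graph of $\Z^d$, $d\ge2$, for a finite generating set $S=-S$ with $0\notin S$. A \emph{strip} is the subgraph of the 8-grid induced by $\Z\times\{0,\dots,n-1\}$, where $n\ge2$. For a strip, $S$ is the set of the eight king moves. Every strip is \emph{mobile}. A lattice is \emph{mobile} if every nonzero linear functional is positive on at least two elements of $S$.

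Fix a nonzero lattice vector $z_0$, with $z_0=(1,0)$ in a strip. The sender is $u_S=0$. The receiver $u_R$ is a positive integer multiple of $z_0$, and $D=dist(u_S,u_R)$ is their graph distance.

Each vertex holds at most one robot, and a \emph{configuration} is the set of occupied vertices. A robot with \emph{visibility} $r$ sees which vertices within distance $r$ exist and which are occupied, relative to its own position. An \emph{algorithm} is a function of this view that tells the robot to stay or to move to an empty neighbor. In the second case the robot is \emph{enabled}.

In the \emph{noiseless model}, a scheduler chooses a nonempty set of enabled robots in each step, and these robots move. Their destinations must be distinct, and the new configuration must be connected. The \emph{synchronous} scheduler chooses all enabled robots. The scheduler that chooses only the lexicographically first one turns our algorithms into algorithms in the sense of \cite{YY19}. The receiver reads the first configuration that contains $u_R$.

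\subsection{Graph as a noisy communication channel}

Noise acts on a configuration $C$ as follows. Independently with probability $q$, each robot is \emph{pushed} in a uniformly random direction $s\in S$. A robot pushed from $v$ moves to $v+s$ if this is a vertex outside $C$ and no other robot is pushed toward it. We call the resulting set $Y$ a \emph{picture} of $C$. It need not be connected. Whether $v\in Y$ depends only on the robots within distance 2 of $v$ and on their pushes.

The \emph{noisy model} proceeds in rounds. First, noise turns the configuration into a picture $Y$. Then all robots look at $Y$, and all enabled robots move. The receiver reads the first picture that contains $u_R$. The transmission \emph{fails} if robots collide, if a round ends with a disconnected configuration, or if the receiver does not output the symbol sent.

In both models a \emph{code} $\gamma$ assigns to each symbol a connected configuration containing $u_S$, and specifies a decoder. All its configurations have the same size. We write $|\gamma|$ for the number of symbols. Logarithms are binary. Define
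\[
\Cp_k(q)=\max_X I(X;Y),\qquad \Cp(q)=\limsup_{k\to\infty}\frac{\Cp_k(q)}{k},
\]
where $X$ is a random connected set of $k$ vertices containing $u_S$, and $Y$ is its picture. If $a_k$ is the number of such sets, then $\Cp(0)=\log\lambda$ with $\lambda=\limsup a_k^{1/k}<\infty$.

\subsection{General bounds}

\begin{theorem}\label{T:conv}
Suppose that a code $\gamma$ uses at most $k$ robots, and that under some algorithm every symbol fails with probability at most $\delta$. Then, whatever the visibility,
\[
(1-\delta)\log|\gamma|\le(\Cp(q)+o(1))k .
\]
In the noiseless model, $\log|\gamma|\le(\log\lambda+o(1))k$.
\end{theorem}

\begin{proof}
Send a uniformly random symbol. Since the robots are oblivious, the execution depends on the symbol only through the first picture. The data processing inequality and Fano's inequality give $(1-\delta)\log|\gamma|\le1+\max_{j\le k}\Cp_j(q)$. Without noise, distinct symbols need distinct initial configurations.
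\end{proof}

As noted in \cite{YY19}, a noiseless swarm of $k$ robots needs at least $k(D-2k)$ moves, since each robot starts within distance $k$ of $u_S$ and ends within distance $k$ of $u_R$. In either model it needs $\Omega(D)$ steps or rounds when $D\ge2k$.

The capacity $\Cp(q)$ is positive for every $q$. To see this, choose $\Theta(k)$ pairs of well separated vertices deep inside a solid box, and leave one vertex of each pair empty. Every picture reveals these choices. For $q\le1/2$ we also have
\[
\Cp(q)\ge\log\lambda-H_2(q)-q\log|S|,
\]
where $H_2$ is the binary entropy. Indeed, $X$ is determined by $Y$ and the displacements of the robots of $Y$, and on average at most $qk$ of these are nonzero.

The next observation extends the argument given for the 4-grid in \cite{YY19}.

\begin{observation}\label{O:trap}
On a lattice that is not mobile, a noiseless swarm of $k\ge2$ robots that move one at a time stays between two parallel hyperplanes.
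\end{observation}

\begin{proof}
Some linear functional $\xi$ is positive on exactly one generator $s$, and hence vanishes on $S\setminus\{s,-s\}$. A robot that increases the maximum of $\xi$ over the swarm moves from some $v$ to $v+s$. The only neighbor of $v+s$ with a smaller value of $\xi$ is $v$, so this robot becomes isolated. Thus the maximum cannot increase. Likewise the minimum cannot decrease.
\end{proof}

\section{Codewords and their motion}\label{S:train}

Fix a mobile graph $G$, a probability $0\le q<1$, a number $\epsilon>0$, and rates $0<R<R_1<\Cp(q)$. Our codeword is a long \emph{train} of small animals with a solid piece at each end. A \emph{wave} is a solid slab that runs through the train. It absorbs the animals in front of it and rebuilds them behind it at shifted positions.

Implied constants may depend on $G,z_0,q,\epsilon,R,R_1$ and on parameters already fixed. They never depend on $k$, $D$, $\delta$, the symbol, or the parameters $N$ and $P$ introduced below.

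\subsection{Capsules}

The \emph{axis} is the line $\mathbb{R}z_0$. We identify its points with their coordinates, and write $x(v)$ for the coordinate of the orthogonal projection of $v$. The unit will be chosen later. In a lattice $|v|$ is the Euclidean norm. In a strip it is the absolute value of the first coordinate. Let $B(v,r)=\{u:|u-v|<r\}$ and $\Delta=\max_{s\in S}|s|$.

Choose $z_1=m_1z_0$ such that $dist(0,z_1)/m_1\le(1+\epsilon)\inf_m dist(0,mz_0)/m$. Repeating a shortest path from $0$ to $z_1$ in both directions gives the \emph{rail} $\Gamma$. In a strip we take $z_1=z_0$, so that $\Gamma$ is row 0. Let $\nu$ be the number of steps of $\Gamma$ per unit of $x$. Then
\begin{equation}\label{E:nu}
\nu\,(x(u_R)-x(u_S))\le(1+\epsilon)D .
\end{equation}

Given a radius $\rho$, the \emph{capsule} $K[a,b]$ is the set of vertices at distance less than $\rho$ from the segment $[a,b]$ of the axis, measured by $|\cdot|$. Its \emph{rim} is the set of vertices at distance exactly $\rho$. A vertex $u$ of a capsule $K$ is \emph{safe} if $C\setminus\{u\}$ is connected for every connected $C\supseteq K$.

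\begin{lemma}\label{L:cap}
There is $\rho^*$ such that for every $\rho\ge\rho^*$ there is $c_1$ with the following properties.
\begin{enumerate}
\item Every capsule is connected, and every vertex of its rim has a neighbor in it.
\item Any two distinct rim vertices $v,v'$ of a capsule are joined by a path of length at most $\nu|x(v)-x(v')|+c_1$ whose inner vertices are safe vertices of the capsule.
\end{enumerate}
\end{lemma}

\begin{proof}
In a strip take $\rho^*=2$. A capsule consists of at least three full columns. It stays connected when one vertex is deleted, and each outside neighbor has two neighbors in it. Hence all its vertices are safe, and both claims follow.

Now let $G$ be a lattice. By compactness there is $\kappa>0$ such that every unit vector $e$ has $\langle s,e\rangle\ge2\kappa$ for two generators $s$. Let $f(v)$ be the distance from $v$ to the segment. Put $\rho_0=2\Delta^2/\kappa+1$, and call $\{f<\rho_0\}$ the \emph{core}.

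Let $v$ be outside the core, and let $e$ be the unit vector that points to $v$ from the nearest point of the segment. For $|y|\le2\Delta$,
\[
f(v+y)\le f(v)+\langle y,e\rangle+\frac{|y|^2}{2f(v)}<f(v)+\langle y,e\rangle+\kappa .
\]
This has two consequences.
\begin{itemize}
\item[(a)] The vertex $v$ has two neighbors with $f<f(v)-\kappa$.
\item[(b)] If $s$ maximizes $\langle s,e\rangle$, then $v-s$ is such a neighbor, and every neighbor of $v-s$ has $f<f(v)+\kappa$.
\end{itemize}

Any two core vertices $v,v'$ are joined, by way of $\Gamma$, by a path of length at most $\nu|x(v)-x(v')|+O(1)$. This path stays in $\{f<\rho_1\}$, where $\rho_1$ depends neither on $\rho$ nor on the segment. Take $\rho^*>\rho_1+2\Delta$. Claim 1 now follows from (a).

Two neighbors $u+s$ and $u+s'$ of a vertex $u$ are joined by a detour that avoids $u$ and stays within $2\Delta$ of it. The detour passes through $u+s+s'$ if $s'\ne-s$, and otherwise goes by way of a third neighbor of $u$. Hence the core vertices other than $u$ lie in one component of $K\setminus\{u\}$. By (a), every vertex other than $u$ with $f<\rho+\kappa$ reaches the core through $K\setminus\{u\}$. Therefore $u\in K$ is safe whenever all its neighbors have $f<\rho+\kappa$.

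For claim 2, descend from $v$ and $v'$ to the core by steps of type (b), and join the two ends inside $\{f<\rho_1\}$. All inner vertices are safe, and each descent has at most $\rho/\kappa+1$ steps. Deleting loops gives the path.
\end{proof}

\subsection{Data sections}

We first pack a nearly optimal input distribution into pieces that can be strung along the rail.

\begin{lemma}\label{L:block}
There are a multiple $z_2$ of $z_1$, an integer $b_0$, a finite family of \emph{blocks}, and a finite set $\Omega$ with the following properties. Each block is a proper subset of size $b_0$ of the \emph{slice} $\Lambda=\{v:0\le x(v)<x(z_2)\}$. Every vertex within distance 2 of $\Omega$ lies in $\Lambda$. Moreover:
\begin{enumerate}
\item Replacing the part of $\Gamma$ in any collection of slices $\Lambda+iz_2$ by translated blocks leaves a connected set.
\item The channel that maps a block to its picture on $\Omega$ has capacity greater than $R_1b_0$.
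\end{enumerate}
\end{lemma}

\begin{proof}
Take $R_1<R'<\Cp(q)$. For arbitrarily large $\ell$ there is a random connected set $X\ni0$ of size $\ell$ with $I(X;Y)\ge R'\ell$. Choose, by a fixed rule, vertices $v^-$ and $v^+$ of $X$ that minimize and maximize $x$. This pair has polynomially many possible values. Conditioning on a suitable value, we may assume that it is fixed and that $I(X;Y)\ge R'\ell-O(\log\ell)$. Call the possible values of $X$ \emph{animals}.

In a strip, a block consists from left to right of one vertex of row 0, a full column, an animal, and another full column. Let $\Omega$ consist of the columns of the animal except two at each end. The picture on $\Omega$ has the same law as for the animal alone, and omits only $O(1)$ bits of the picture of that animal. Since $b_0=\ell+O(1)$, a large $\ell$ suffices.

In a lattice, all animals lie in
\[
Z=\{v:dist(0,v)\le\ell,\ x(v^-)\le x(v)\le x(v^+)\}.
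\]
Let $s\in S$ maximize $x(s)$. Attach to $Z$ the \emph{tail} $v^++s,\ v^++2s,\ v^++3s$, and put $e=v^++4s-v^-$. The \emph{slots} $Z+ie$ are at distance at least 4 from one another, and the tails join their animals into a connected row. Choose a lattice vector $e'$ so that the translates of this infinite row by multiples of $e'$ are also at distance at least 4 from one another. Take the slots $Z+ie+je'$ with $0\le i,j<A$, together with their tails.

In the estimates involving $A$, constants may depend on $\ell$. After a translation, this array fits with a margin into a slice of length $O(A)$. Add the part of $\Gamma$ in this slice, and a fixed \emph{spine} of $O(A)$ vertices that joins the first vertex of each row to $\Gamma$. Only $O(A)$ slots are within distance 3 of the spine or the rail. Put a fixed animal in each of these, and any animal in each other slot. The resulting blocks satisfy claim 1 and have a common size $b_0=(\ell+3)A^2+O(A)$.

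For each free slot, include in $\Omega$ the vertices within distance 1 of it, except those within distance 2 of a tail. The number of exceptions per slot is bounded independently of $\ell$. The picture on the remaining vertices depends only on the robots of that slot. Hence the capacity is at least $(A^2-O(A))(R'\ell-O(\log\ell))$. Claim 2 follows by taking first $\ell$ and then $A$ large.
\end{proof}

The robots also need landmarks. Fix a multiple $y$ of $z_0$ with $|y|>5\Delta$, and then a large radius $\sigma\ge\rho^*$. A \emph{beacon} with center $o\in\Z z_1$ and \emph{label} $\eta\in\{1,2,3\}$ is the ball $B(o,\sigma+\Delta)$, full except for two holes at $o\pm\eta y$. Placing a beacon on the rail preserves connectivity, by Lemma~\ref{L:cap} and a detour around each hole.

Now fix $\rho\ge\sigma+\Delta$ so large that the rail and the blocks are at distance less than $\rho-\Delta$ from the axis. The \emph{tube} is the set of vertices at distance less than $\rho$ from the axis.

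A \emph{data section} consists of some slices of bare rail carrying one beacon, then $M$ blocks, and then more slices of bare rail. The bare parts keep the beacon and the blocks more than $2\rho$ away from both ends. All data sections have the same number $m_0$ of robots. The $M$ blocks form the input letter of a discrete memoryless channel, whose output is the picture on the $M$ copies of $\Omega$. We fix $M$ so large that this \emph{section channel} has capacity greater than $R_1m_0$.

Let $z$ be the translation by the length of a data section, and choose the unit so that $x(z)=1$. The \emph{section at position $i$} is $\{v:i\le x(v)<i+1\}$. Its beacon center is $o+iz$. An edge changes $x$ by less than 1. Each section has the same number $U$ of tube vertices. In a data section, $E=U-m_0\ge2$ of them are empty.

\begin{lemma}\label{L:beacon}
If $\sigma$ is large enough, every picture of a row of data sections has the following properties.
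\begin{enumerate}
\item The ball of radius $\sigma$ around a beacon center has exactly two empty vertices, and they determine the label. They are the two holes, each displaced by at most $\Delta$. The displacements have mean zero (in a strip, horizontally), and are independent for different beacons.
\item If $B(v,\sigma)$ has exactly two empty vertices, then $v$ is within $\sigma/2$ of a beacon center, and they are the displaced holes of that beacon.
\end{enumerate}
\end{lemma}

\begin{proof}
A robot in $B(o,\sigma)$ can be pushed only into one of the two holes. A hole moves to a neighbor exactly when that neighbor alone is pushed into it, and all neighbors are equally likely to do so. The two empty vertices are $2\eta|y|$ apart, up to an error of $2\Delta$. This proves claim 1.

There is $\sigma_0$, independent of $\sigma$, such that every ball of radius $\sigma_0$ that misses the beacons has an empty vertex before the noise. In a lattice this holds because the rail and the blocks stay near the axis. In a strip it holds because each slice without a beacon has an empty vertex. After the noise there is still an empty vertex within $\Delta$ of that vertex.

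If $v$ is at least $\sigma/2$ from every beacon center, then $B(v,\sigma)$ contains three disjoint balls of radius $\sigma_0+\Delta$ that miss the beacons. It thus has three empty vertices. Otherwise it contains both displaced holes of a beacon, provided that $\sigma/2>3|y|+\Delta$.
\end{proof}

\subsection{Trains and waves}

Let $N$ be a large even integer, let $P\ge10$, and put $L=PN$. Let $w$ be a constant integer, chosen below. A \emph{train} $X$ is the union of $K[-w,0]$, of data sections with \emph{indices} $0,\dots,L-1$ placed at these positions, and of $K[L,L+w]$. It is connected by Lemmas~\ref{L:cap} and~\ref{L:block}, since the two capsules replace the two infinite ends of the rail. Its size is $Lm_0+O(1)$ and does not depend on the blocks.

The data sections are grouped into $P$ \emph{cars} of $N$ consecutive sections. The label of a section is 2 if its index is $0$ modulo $N$, is 3 if its index is $N/2$ modulo $N$, and is 1 otherwise. From now on we shift coordinates so that $u_S$ is the rearmost vertex of $X$ on the axis.

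For a tube vertex $v$, the points of the axis at distance less than $\rho$ from $v$ form an interval $(\alpha(v),\beta(v))$. It has center $x(v)$ and length less than 1. Thus $K[a,b]$ consists of the tube vertices with $\beta>a$ and $\alpha<b$. Tube vertices with $\beta=a$ or $\alpha=b$ lie on its rim.

A wave turns $X$ into $X'=X+wz$. Both lie in $\bar K=K[-w,L+2w]$. List $\bar K\setminus X$ as $p_1,\dots,p_J$ in increasing order of $\alpha$. List $\bar K\setminus X'$ as $p'_1,\dots,p'_J$ in increasing order of $\beta$. Ties are broken lexicographically. Put $a_j=\beta(p'_j)$ and $b_j=\alpha(p_j)$.

The first list has $J_0=EL-O(1)$ vertices in the data sections, followed by $Uw$ vertices ahead of $X$. The second has $Uw$ vertices behind $X'$, followed by $J_0$ vertices in its data sections. Up to errors bounded independently of $w$,
\[
b_j=\begin{cases}j/E,& j\le J_0,\\ L+w+(j-J_0)/U,& j>J_0,\end{cases}
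\qquad
a_j=\begin{cases}-w+j/U,& j\le Uw,\\ w+(j-Uw)/E,& j>Uw.\end{cases}
\]
We take $N$ large after $w$, so that $J_0>Uw$. Put $\phi=1/E-1/U>0$. In the three ranges $j\le Uw$, $Uw<j\le J_0$ and $j>J_0$, the difference $b_j-a_j$ is respectively
\[
w+j\phi,\qquad Uw\phi,\qquad w+(J-j)\phi,
\]
up to such errors. We can therefore fix $w\ge100$ so that
\begin{equation}\label{E:w}
b_j-a_j\ge\max\{100,\ c_1/(\epsilon\nu)\}\quad\text{for all }j,
\end{equation}
and so that any $2U+3$ consecutive segments $[a_j,b_j]$ of one range have an integer in common. With $w$ fixed, $b_j-a_j=O(1)$.

The wave consists of $J$ \emph{trips}. Before trip $j$ the configuration is
\begin{equation}\label{E:conf}
\bar K\setminus\{p'_1,\dots,p'_{j-1},\,p_j,\dots,p_J\}.
\end{equation}
It contains the \emph{slab} $K[a_j,b_j]$. Apart from extra robots on the rim of the slab, it equals $X'$ on $\{\beta\le a_j\}$ and equals $X$ on $\{\alpha\ge b_j\}$.

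Take the path from $p_j$ to $p'_j$ given by Lemma~\ref{L:cap}, chosen by a rule that commutes with translation by $z$. In trip $j$ the robots on this path move, one after another, one step toward $p_j$. Thus a hole travels from $p_j$ to $p'_j$ in $O(1)$ moves. Let $W(t)$ be the configuration after $t$ moves of the wave, and let $\tau$ be the total number of moves.

\begin{lemma}\label{L:wave}
We have $W(0)=X$ and $W(\tau)=X+wz$. Moreover:
\begin{enumerate}
\item $\tau\le(1+\epsilon)\nu w|X|$.
\item The sets $W(t)$ are distinct.
\item The moves made near a section are determined by the part of $X$ within $O(1)$ sections of it.
\item There is a constant $c_2$ such that, if $|t-t'|>c_2$, then for some integer $i$ the numbers of robots with $x\ge i$ in $W(t)$ and in $W(t')$ differ by more than $2U$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{E:w}), trip $j$ has at most $(1+\epsilon)\nu(x(p_j)-x(p'_j))$ moves. The differences $x(p_j)-x(p'_j)$ sum to $w|X|$. This gives claim 1.

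For claim 2, let $t<t'$ and let move $t'$ belong to trip $j$. Then $p_j\in W(t')$. If trip $j$ has not begun at time $t$, then $p_j\notin W(t)$. Otherwise the travelling hole is at different vertices at the two times.

Claim 3 holds because every data section has exactly $E$ empty tube vertices. Distant sections therefore contribute equally to the ranks in the two lists, whatever their blocks are.

For claim 4, take $c_2$ so large that $2U+3$ consecutive complete trips of one range lie between $t$ and $t'$. Let $i$ be an integer common to their segments. Each of these trips adds one robot to $\{x\ge i\}$. No complete trip removes one, and each of the at most two incomplete trips removes at most one.
\end{proof}

We run many waves at once. Wave $h=0,1,\dots$ is the translate of the above wave by $hwz$. Divide a wave into $P$ \emph{stages}. Stage $i$ consists of the trips with $(i-1)N\le b_j<iN$, and the last stage also takes the trips with $b_j\ge L$. Let stage $i$ consist of the moves numbered $t$ with $\tau_{i-1}<t\le\tau_i$. Each stage has $\Theta(N)$ moves. Define
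\[
\theta_i=\begin{cases}\lfloor(\tau_{i+3}+\tau_{i+4})/2\rfloor,& i+4\le P,\\ \tau,&\text{otherwise.}\end{cases}
\]
We say that $t$ \emph{may follow} $t'$ if $t=0$, or if $t$ is in stage $i$ and $t'\ge\theta_i$. Placing the thresholds in the middle of stages will matter under noise.

A \emph{state} is a sequence $\bt=(t_0,t_1,\dots)$ of \emph{counters} in $\{0,\dots,\tau\}$, with finitely many nonzero terms, such that each $t_h$ may follow $t_{h-1}$. Here $t_h=\tau$ for $h<0$. Wave $h$ is \emph{running} if $0<t_h<\tau$. Its slab is then that of the trip containing its latest move.

Two running waves are separated by three whole stages, so their slabs are more than $2N$ sections apart. We may therefore make $t_0$ moves of wave 0, then $t_1$ moves of wave 1, and so on. Each wave acts only where its predecessor has finished. Call the result $X_\bt$.

\begin{lemma}\label{L:conn}
For every state $\bt$, the configuration $X_\bt$ is connected.
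\end{lemma}

\begin{proof}
If no wave is running, $X_\bt$ is a translate of $X$. Otherwise, fill the travelling holes that lie inside slabs. By (\ref{E:conf}), the resulting set consists of the slabs, some vertices of their rims, and a part of a translate of $X$ in each remaining region of the tube. Each slab is connected, and the rim vertices are attached to it.

Consider one such region. A slab is longer than an edge, so every edge of the tube that leaves the region ends in an adjoining slab. The relevant translate of $X$ is connected. Its end capsules reach out of the region on each side where there is a slab. Hence each of its vertices in the region is connected to a slab, and if the region lies between two slabs, it connects them.

The filled set is thus connected. The slabs are disjoint, and each travelling hole is at a safe vertex of its slab. We can therefore reopen the holes one by one.
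\end{proof}

Call stage $i$ of wave $h$ \emph{ready} once $t_h\ge\tau_{i-1}$ and $t_{h-1}\ge\theta_i$.

\begin{observation}\label{O:time}
Suppose that counters never decrease, and that every stage is completed within time $T$ after it becomes ready. Then wave $h$ completes stage $i$ by time $T(i+5h)$.
\end{observation}

\begin{proof}
By induction, stage $i-1$ of wave $h$ and stage $\min\{i+4,P\}$ of wave $h-1$ are complete by time $T(i+5h-1)$.
\end{proof}

\subsection{Reading a train}

Let $Y$ be a picture of $X_\bt$. The \emph{solids} of $X_\bt$ are its slabs and its two end capsules. During the first and last $Uw$ trips of a wave, its slab takes the place of an end capsule. Each solid is a capsule with at most one hole, and its segment has length between 100 and $O(1)$. A section at distance more than 2 from all these segments is either empty or an unchanged data section. In the second case we call it \emph{intact}.

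The section at position $i$ \emph{shows} if $B(o+iz,\sigma)$ has exactly two empty vertices in $Y$. It is \emph{clear} if all sections within distance 10 of it show. Intact sections show. A section inside the segment of a solid does not, since its ball has at most one empty vertex. Consequently, for every picture:
\begin{itemize}
\item Every clear section is intact, and every data section at distance more than 13 from the segments is clear. Thus at most $g=O(1)$ sections of each car fail to appear as clear sections.
\item Two successive clear sections are either adjacent or separated by exactly one slab. In the second case, their indices differ by $w$ more than their positions do.
\end{itemize}

A clear section with index $i$ and position $i+hw$ has been \emph{passed} by exactly the waves numbered less than $h$. The following waves are called \emph{live}:
\begin{itemize}
\item each wave that has passed some clear sections but not all;
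\item the last wave that has passed all of them, unless its successor has passed a clear section of the last three cars;
\item the first wave that has passed none of them, provided that its predecessor has passed all clear sections of the first three cars.
\end{itemize}
By the definition of a state, a wave that is not live has finished, or has counter 0 and may not yet start.

The \emph{site} of a live wave is its slab, or the rear or front end of the train if its counter is 0 or $\tau$. Sites are more than $2N$ sections apart. Within $N$ sections of the site of wave $h$, the set $X_\bt$ agrees with $W(t_h)+hwz$.

We now choose the contents of the cars. We use Shannon's theorem in the following form \cite[Section~5.6]{G68}. For a finite discrete memoryless channel and a rate below its capacity, there are codes of that rate, of every large length $N'$, with maximal error probability $e^{-\Omega(N')}$.

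Fix an even $Q$ with $(1-g/Q)R_1>R$, and let $N=QN'$. Take such an \emph{inner code} for the section channel, with $2^{\lfloor R_1m_0N'\rfloor}$ words of length $N'$. A car consists of $Q$ inner words, whose messages form a Reed--Solomon codeword of dimension $Q-g$. Any $Q-g$ of these messages determine the car.

Given $k$, take the largest $P$ for which $|X|\le k$, and let $\gamma$ consist of all trains with $P$ such cars. Then $|X|=k-O(N)$, and
\begin{equation}\label{E:rate}
\log|\gamma|=P(Q-g)\lfloor R_1m_0N'\rfloor\ge Rk
\end{equation}
whenever $N$ and $k/N$ exceed suitable constants.

A robot cannot know the absolute number of a car or of a wave, and it does not need to. By Lemma~\ref{L:wave}(3), our rules depend only on relative numbers and on the nearby ends of the train. When we say that a robot computes an index or a counter, we mean its value relative to a nearby car.

\begin{lemma}\label{L:read}
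Let $\bt$ be a state of a train in $\gamma$, and let $Y$ be a picture of $X_\bt$. The following holds except with probability $O(k)e^{-\Omega(N)}$, and always if $q=0$. From its view of radius $O(N)$, each robot computes for the part of the train within $20N$ sections:
\begin{enumerate}
\item the section boundaries and the axis;
\item the clear sections, their indices, and which cars are first or last;
\item the contents of the cars;
\item the live waves, and their counters up to an additive $O(1)$.
\end{enumerate}
From all of $Y$, the receiver computes the symbol.
\end{lemma}

\begin{proof}
The robot looks for a vertex $v$ such that each ball $B(v+iz,\sigma)$, $0\le i<N$, has exactly two empty vertices. One exists within distance $O(N)$, because $N$ consecutive intact sections occur within that distance.

Take any such $v$. None of its balls lies in empty space, and only $O(1)$ of them are near a solid. By Lemma~\ref{L:beacon}, there is $o'\in o+\Z z$ such that each remaining ball contains the displaced holes of the beacon at $o'+iz$. The robot averages the $2N$ empty vertices, after subtracting $iz$ from those of the $i$th ball. The result is $o'$, plus an average of bounded displacements of mean zero, plus $O(1/N)$.

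There are $O(k)$ relevant windows of $N$ sections. By Hoeffding's inequality, except with probability $O(k)e^{-\Omega(N)}$, rounding gives $o'$ for every window. In a strip only the first coordinate is rounded, since the robot sees the walls. This gives item 1.

The robot now sees which sections are clear, and so obtains the differences of their indices. Among any four successive sections with label 2 or 3, at least one is clear. Its label gives all indices modulo $N$. The ends of the train are recognized by the absence of clear sections in $N$ consecutive positions. This gives item 2.

Each inner word whose sections are all intact passes through the section channel. Except with probability $O(k)e^{-\Omega(N)}$, all these words are decoded correctly. The robot decodes the inner words whose sections are all clear. At most $g$ words of a car are left out, which gives item 3. The receiver does the same for every car.

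The clear sections that a wave has and has not passed locate its current trip up to $O(1)$. This gives item 4. If $q=0$, nothing is displaced and the section channel is deterministic, so no error occurs.
\end{proof}

\section{Algorithms with limited visibility}\label{S:alg}

In both algorithms a robot stays if its view cannot be read as in Lemma~\ref{L:read}. We assume $D\ge2k$. For large $k$ this implies $x(u_R)\ge L$, since otherwise $D\le k+O(1)$.

When wave $h$ finishes, the front capsule is $K[L+(h+1)w,L+(h+2)w]$ and has no hole. For $h\ge-1$ these segments cover the axis beyond $L$. Hence $u_R$ and all its neighbors are occupied at the moment some wave $h^*$ finishes, where
\begin{equation}\label{E:arr}
h^*\le (x(u_R)-x(u_S))/w=O(D).
\end{equation}

\subsection{Algorithm $ALG_0$ for noiseless channels}

Let $q=0$, and let $N$ be a large constant. Without noise, the counters can be read exactly.

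\medskip
\noindent{\bf Algorithm $ALG_0$}
\begin{enumerate}
\item Read the train as in Lemma~\ref{L:read}.
\item For each nearby live wave $h$, find $t_h$. It is the value $t$ near the estimate for which $W(t)+hwz$ agrees with the view around the site.
\item If $t_h<\tau$ and $t_h+1$ may follow $t_{h-1}$, enable the robot that makes move $t_h+1$ of wave $h$.
\end{enumerate}

\begin{theorem}\label{T:clean}
Let $G$ be mobile, $R<\log\lambda$ and $\epsilon>0$. There is one algorithm with constant visibility that has the following property for all large $k$ and all $D\ge2k$. It realizes a code of size at least $2^{Rk}$, using between $k-O(1)$ and $k$ robots, under every scheduler. The number of moves is at most $(1+\epsilon)kD+O(k^2)$. Under the synchronous scheduler the delay is $O(D)$.
\end{theorem}

\begin{proof}
Suppose that the configuration is $X_\bt$ for a state $\bt$. Step 2 finds the true counters by Lemma~\ref{L:wave}(2). Any set of enabled moves increases some counters by one and gives another state. These moves are far apart, and Lemma~\ref{L:conn} gives connectivity. The first unfinished wave always has an enabled robot. The receiver decodes by Lemma~\ref{L:read}, and (\ref{E:rate}) gives the code size.

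At most $P$ waves are running at any time. Hence at most $(h^*+1+P)\tau$ moves are made before the arrival. By (\ref{E:nu}), (\ref{E:arr}) and Lemma~\ref{L:wave}(1), this is at most $(1+\epsilon)^2kD+O(k^2)$. Starting from a smaller $\epsilon$ gives the stated bound.

Under the synchronous scheduler, Observation~\ref{O:time} applies with $T=O(1)$. The delay is thus $O(P+h^*)=O(D)$.
\end{proof}

In a strip, no robot goes behind the column of $u_S$, and the columns ahead are filled in order. The theorem therefore also holds on the finite grids $G_8(m,n)$ of \cite{YY19}, where missing columns are regarded as empty. For $n=2$, the count of configurations in \cite{YY19} gives $\lambda=1+\sqrt2$.

\subsection{Algorithm $ALG_q$ for noisy channels}

Let $0<q<1$. A push can now imitate or undo a move of a wave, so the robots cannot find the true counters. Instead, they go to the latest permitted counters that they can reach. The true counters are always among the candidates, so no progress is lost.

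A set $C$ is \emph{reachable} from $Y$ if $G$ has a perfect matching between $Y\setminus C$ and $C\setminus Y$. Moving along such a matching turns $Y$ into $C$ in one step. Reachability can be tested separately on each component of the subgraph induced by the symmetric difference $Y\triangle C$.

For a live wave $h$ and $|t-t_h|\le\sqrt N$, let $X_\bt^{h,t}$ be obtained from $X_\bt$ by doing or undoing moves of wave $h$ until its counter is $t$. Define
\[
F_h=\{t\in\{0,\dots,\tau\}:\ |t-t_h|\le\sqrt N,\ X_\bt^{h,t}\text{ is reachable from }Y\}.
\]
This definition refers to the true state. We show below that the robots can nevertheless compute $F_h$.

\medskip
\noindent{\bf Algorithm $ALG_q$}
\begin{enumerate}
\item Read the train as in Lemma~\ref{L:read}.
\item For each nearby live wave $h$, compute $F_h$ and $\hat t_h=\max F_h$. For a finished wave that is not live, put $\hat t_h=\tau$.
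\item For each nearby live wave $h$, let $t'_h$ be the largest element of $F_h$ that may follow $\hat t_{h-1}$. The other waves keep their counters.
\item If the robot is not in $X_{\bt'}$, it takes the lexicographically first perfect matching, as above, of its component of $Y\triangle X_{\bt'}$. It moves to its partner.
\end{enumerate}

Call a picture \emph{good} if the conclusions of Lemma~\ref{L:read} hold and, among any $\lfloor N/10\rfloor$ consecutive sections, there is one on which $Y$ agrees with $X_\bt$. They agree on a section if no robot in it or in the two adjacent sections is pushed. This has probability at least $(1-q)^{3U}$, independently for disjoint triples of sections. Hence a picture is good except with probability $O(k)e^{-\Omega(N)}$.

\begin{lemma}\label{L:step}
Let $N$ be large, and let $Y$ be a good picture of $X_\bt$. Then $ALG_q$ can be executed with visibility $O(N)$. It produces $X_{\bt'}$, where $\bt'$ is a state and $t'_h\ge t_h$ for all $h$.

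Suppose further that $t_h<\tau$, that $t_h+1$ may follow $t_{h-1}$, and that no robot adjacent to the destination of the next move of wave $h$ was pushed. Then $t'_h>t_h$.
\end{lemma}

\begin{proof}
\emph{The candidates.} Reversing the pushes shows that $X_\bt$ is reachable from $Y$. So $t_h\in F_h$ for each live wave.

Let $C$ be a subset of the tube that is reachable from $Y$. At most $U$ vertices of $C$ on either side of a section boundary are matched across it. The numbers of robots beyond that boundary in $C$ and in $Y$ therefore differ by at most $U$. Apply this to $X_\bt$ and to $X_\bt^{h,t}$. Lemma~\ref{L:wave}(4) gives
\begin{equation}\label{E:F}
F_h\subseteq[t_h-c_2,\ t_h+c_2].
\end{equation}

\emph{Computing $F_h$.} The set $X_\bt^{h,t}$ differs from $X_\bt$ only within $O(\sqrt N)$ sections of the site of $h$. No component of a symmetric difference crosses a section on which the two sets agree. Since $Y$ is good, each component of $Y\triangle X_\bt^{h,t}$ spans at most $N/4$ sections.

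A component that stays more than $N/4$ sections from the estimated site is a component of $Y\triangle X_\bt$, and so has a perfect matching. The other components lie where $X_\bt^{h,t}$ agrees with $W(t)+hwz$, which the robots know. Thus they can test whether $t\in F_h$. They test all $t$ within $\sqrt N/2$ of their estimate of $t_h$. By (\ref{E:F}), this yields exactly $F_h$. The value $t'_h$ depends only on $F_h$, and on $F_{h-1}$ when wave $h-1$ is within a few cars. So it too is computed locally.

\emph{The new state.} We have $t_h\in F_h$ and $\hat t_{h-1}\ge t_{h-1}$. Hence $t'_h$ exists and $t'_h\ge t_h$. To show that $\bt'$ is a state, it suffices to show that $\hat t_h\ge\theta_i$ implies $t'_h\ge\theta_i$.

This is clear if $t_h\ge\theta_i$. Otherwise, by (\ref{E:F}), both $t_h$ and $\hat t_h$ are within $c_2$ of $\theta_i$. This threshold is the middle of a stage or the end of the last stage, so $t_h$ and $\hat t_h$ are in the same stage. Since $t_h$ may follow $\hat t_{h-1}$, so may $\hat t_h$. Therefore $t'_h=\hat t_h\ge\theta_i$.

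\emph{The move.} The set $X_{\bt'}$ differs from $X_\bt$ only within $O(1)$ sections of the sites. Each component of $Y\triangle X_{\bt'}$ thus spans at most $N/4$ sections and is near at most one site. It is a component of $Y\triangle X_\bt$, or of $Y\triangle X_\bt^{h,t'_h}$ for one live wave $h$. In either case it has a perfect matching. All its robots see it and choose the same matching. Step 4 therefore produces $X_{\bt'}$ without collisions.

\emph{Progress.} Under the further assumptions, wave $h$ is live. Let its next move be from $v$ to $u$. No neighbor of $u$ was pushed, so $v\in Y$ and $u\notin Y$. Adding the edge $vu$ to the matching that reverses the pushes shows that $t_h+1\in F_h$. This value may follow $\hat t_{h-1}$, so $t'_h>t_h$.
\end{proof}

\begin{theorem}\label{T:noisy}
Let $G$ be mobile, $0<q<1$ and $R<\Cp(q)$. There is a constant $c$ such that the following holds whenever $0<\delta\le1/2$, $D\ge2k$ and $k\ge c\log(D/\delta)$. There are an algorithm with visibility at most $c\log(D/\delta)$ and a code of size at least $2^{Rk}$ that uses at most $k$ robots. For every symbol, with probability at least $1-\delta$, the transmission succeeds within $cD\log(D/\delta)$ rounds.
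\end{theorem}

\begin{proof}
Use $ALG_q$ with $N=Q\lceil c'\log(D/\delta)\rceil$, where $c'$ is a large constant. If $c$ is large enough in terms of $c'$, then (\ref{E:rate}) gives the code size and Lemma~\ref{L:step} gives the visibility.

As long as all pictures are good, every round ends with a configuration $X_\bt$ for some state $\bt$. It is connected by Lemma~\ref{L:conn}, and the counters never decrease.

Consider a stage that is ready but not complete. In each round, conditionally on the past, no robot adjacent to the destination of its next move is pushed with probability at least $(1-q)^{|S|}$. If this happens and the picture is good, the counter increases. The stage has $O(N)$ moves. By the Chernoff bound, for a suitable $T=O(N)$, the probability that it remains incomplete after $T$ rounds with good pictures is $e^{-\Omega(N)}$.

Suppose that no stage of the waves up to $h^*$ is delayed in this way, and that all pictures are good. By Observation~\ref{O:time}, wave $h^*$ finishes within $T(P+5h^*)=O(ND)$ rounds. At that moment $u_R$ and all its neighbors are occupied, so the next picture contains $u_R$. The receiver reads this picture or an earlier one, and decodes it correctly.

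There are $O(D^2)$ stages and $O(ND)$ rounds to consider. The total probability of an exception is $O(ND^2)e^{-\Omega(N)}$, which is at most $\delta$ when $c'$ is large.
\end{proof}

Theorems~\ref{T:conv} and~\ref{T:noisy} together show that the capacity is exactly $\Cp(q)$ bits per robot for all distances $2k\le D\le2^{o(k)}$.

\section{Conclusion}\label{S:con}

On a mobile graph, a synchronous swarm that is pushed in every round of a subexponentially long journey can carry the same rate as a swarm that is pushed only once. Logarithmic visibility suffices for this. Without noise, constant visibility gives nearly optimal rate, and a nearly optimal number of moves when $D\gg k$.

Several questions remain open. We have not shown that the logarithmic factors in the visibility and the delay of Theorem~\ref{T:noisy} are necessary. Constant visibility under noise may require a hierarchical construction like that of \cite{G01}. We have no closed form for $\Cp(q)$ when $q>0$, even on two rows. Our constants are large, and our inner codes are not explicit. Finally, we have not treated sensing errors, crashed robots, robots without a common compass, or noise under an asynchronous scheduler.

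\begin{thebibliography}{99}

\bibitem{CYKY14}
F.~Chen, Y.~Yamauchi, S.~Kijima, and M.~Yamashita.
Locomotion of metamorphic robotic systems based on local information.
In {\em IEEE Symposium on Reliable Distributed Systems Workshops}, 2014.

\bibitem{DGLCP06}
M.~De~Rosa, S.~Goldstein, P.~Lee, J.~Campbell, and P.~Pillai.
Scalable shape sculpting via hole motion: Motion planning in lattice-constrained modular robots.
In {\em IEEE International Conference on Robotics and Automation}, 2006.

\bibitem{DFSV18}
G.~A. Di~Luna, P.~Flocchini, N.~Santoro, and G.~Viglietta.
TuringMobile: A Turing machine of oblivious mobile robots with limited visibility and its applications.
In {\em DISC 2018}, pages 19:1--19:18, 2018.

\bibitem{DYKY18}
K.~Doi, Y.~Yamauchi, S.~Kijima, and M.~Yamashita.
Search by a metamorphic robotic system in a finite 2D square grid.
arXiv:1808.00214.

\bibitem{DSY04}
A.~Dumitrescu, I.~Suzuki, and M.~Yamashita.
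Formations for fast locomotion of metamorphic robotic systems.
{\em International Journal of Robotics Research}, 23(6):583--593, 2004.

\bibitem{F66}
G.~D. Forney.
{\em Concatenated Codes}. MIT Press, 1966.

\bibitem{G01}
P.~G\'acs.
Reliable cellular automata with self-organization.
{\em Journal of Statistical Physics}, 103:45--267, 2001.

\bibitem{G68}
R.~G. Gallager.
{\em Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{GG93}
J.~Gravner and D.~Griffeath.
Threshold growth dynamics.
{\em Transactions of the American Mathematical Society}, 340:837--870, 1993.

\bibitem{K67}
D.~A. Klarner.
Cell growth problems.
{\em Canadian Journal of Mathematics}, 19:851--863, 1967.

\bibitem{NFT07}
U.~Niesen, C.~Fragouli, and D.~Tuninetti.
On the capacity of line networks.
{\em IEEE Transactions on Information Theory}, 53(11):4039--4058, 2007.

\bibitem{PKS23}
A.~Padalkin, M.~Kumar, and C.~Scheideler.
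Reconfiguration and locomotion with joint movements in the amoebot model.
arXiv:2305.06146, 2023.

\bibitem{T26}
K.~Tanabe.
Thermodynamic limits of information storage under persistent noise.
arXiv:2611.35518, 2026.

\bibitem{V26}
L.~R. Varshney.
Frame-coded legged locomotion over noisy terrain.
arXiv:2609.10273, 2026.

\bibitem{YY19}
Y.~Yamauchi and M.~Yamashita.
Coding theory for noiseless channels realized by anonymous oblivious mobile robots.
arXiv:1905.08526, 2019.

\end{thebibliography}

\end{document}
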